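# Approximate Decomposition of the Dynamic Cross-Selling Problem with Smooth Reservation Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer that sells $m$ products over $N$ epochs and may offer each customer a package of the requested product and a complement. Netessine, Savin and Xiao showed that the value function is a sum of $m$ single-product functions when complements are fixed in advance and missing units can be procured at a cost. We remove both restrictions, at the price of an additive error that is uniform in the inventories.

In the Emergency Replenishment model with dynamic packaging, under a curvature condition and a lower bound on optimal acceptance probabilities, the error is $O(\log N)$. Our bound vanishes under static packaging, and a policy that solves one convex program per epoch meets it. In the Lost Sales model the error is $O(N^{1/4}(\log N)^{3/4})$, provided that reservation markups have positive Lipschitz densities and never exceed the list price of the complement. Examples show that separable supersolutions of the Bellman equation cannot improve the orders $\log N$ and $N^{1/4}$.

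## 1 Introduction

When an online retailer proposes a second item to a buyer, it must decide which item to show and what to charge. Both choices should respond to the stock of every product, so the dynamic program (DP) has one state variable per product. Netessine, Savin and Xiao [13] formulated this problem and proved a decomposition property (their Proposition 1): in the Emergency Replenishment (ER) model with static packaging, the DP splits into $m$ one-dimensional DPs. For dynamic packaging, and for the Lost Sales (LS) model, they relied mainly on heuristics tested numerically.

Fixing complements in advance can lose a constant fraction of the cross-selling profit. The deterministic approximation allows packaging to be optimized, but it can overstate profit by order $\sqrt N$ when a product's stock equals its expected direct demand. This is the regime in which [13] finds dynamic cross-selling most valuable.

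This paper makes three contributions. First, we add a toll for each offer to the single-product DPs of [13]. In the ER model, under the curvature and acceptance conditions of Assumption 1, their sum is within $O(\log N)$ of the optimum with fully dynamic packaging, and so is the profit of an explicit policy. Second, for smooth reservation markups bounded by list prices (Assumption 2), the same construction decomposes the LS model with error $O(N^{1/4}(\log N)^{3/4})$. Both results hold at every inventory vector, with no non-degeneracy condition. Third, we show that among separable bounds the first rate is optimal, and the second is optimal up to its logarithmic factor.

Section 2 describes the model. Sections 3 and 4 treat the ER and LS models, and Section 5 concludes. The propositions are proved in the Appendix.

### 1.1 Related literature

The closest work is [13]. Later papers consider the pricing of one promotional product [3], personalized bundles [7], and checkout recommendations under adversarial arrivals [6]. We know of no $o(\sqrt N)$ guarantee for the dynamic packaging problem of [13] that covers all inventories.

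Our tolls are Lagrange multipliers in the sense of Hawkins [9], Adelman and Mersereau [1] and Topaloglu [14]. The resulting upper bound is standard, as is the duality between separable bounds and marginal distributions used in our examples. Our contribution is to determine the accuracy of the bound.

In network pricing, the $O(\sqrt N)$ gap of Gallego and van Ryzin [8] has been reduced to $O(\log N)$ under regularity conditions [2, 4, 10]. These analyses compare profit with the deterministic value, which in our model can be too large by order $\sqrt N$. Wang and Wang [16] obtain constant regret for regular pricing problems and show that the gap to the deterministic value is logarithmic. That phenomenon underlies our first lower bound.

Degeneracy has been handled in accept/reject problems [11, 15, 18]. Zhang [18] also finds an $N^{1/4}$ rate, caused by thin probability mass near an acceptance cutoff. Gaussian corrections of the deterministic benchmark are used by Yan et al. [17] for restless bandits and by Li et al. [12] for fixed-price logit assortments. These models do not combine continuous prices, a choice of complement, and direct demand that the firm cannot refuse. We borrow two ideas from Vera et al. [15]: bounding the Bellman residual of a benchmark, and using an action that has large weight in the relaxed solution.

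## 2 Modeling cross-selling with tolls

In each epoch $n=1,\dots,N$, independently, a class $i$ customer arrives with probability $\lambda_i$, where $\sum_i\lambda_i<1$. She requests product $i$ at price $p_i$. The firm may offer her one complement $j\in A_i\subseteq\{1,\dots,m\}\setminus\{i\}$ at package price $p_i+z$, with *markup* $z\ge0$. She accepts with probability $\bar F_{ij}(z)$, the probability that her reservation markup is at least $z$. Reservation markups have finite means.

Static packaging is the case $|A_i|\le1$. We take $A_i=\emptyset$ if $\lambda_i=0$, and put $E(j)=\{i:j\in A_i\}$. The function
$$H_{ij}(x)=\max_{z\ge0}\bar F_{ij}(z)(z-x)$$
is nonnegative, convex, non-increasing and 1-Lipschitz.

Write $\Delta_jW(I)=W(I)-W(I-e_j)$. The optimal profit satisfies $V_n=TV_{n+1}$, where
$$TW(I)=W(I)+\sum_i\lambda_i\Big[p_i-\Delta_iW(I)+\max_{j\in A_i}H_{ij}\big(\Delta_jW(I-e_i)\big)\Big]\tag{1}$$
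and an empty maximum is zero.

In the ER model a missing unit of $j$ costs $b_j$. We let inventories become negative and set $V_{N+1}(I)=-\sum_jb_j(-I_j)^+$, which for $I\ge0$ gives the value function of [13]. In the LS model $V_{N+1}=0$, and the sum and maximum in (1) run over products in stock.

**Definition 1**

*For tolls $\nu_{in}\ge0$, let*
$$G^j_n(x)=G^j_{n+1}(x)+\lambda_j\big(p_j+\nu_{jn}-\Delta G^j_{n+1}(x)\big)+\sum_{i\in E(j)}\lambda_i\big(H_{ij}(\Delta G^j_{n+1}(x))-\nu_{in}\big)^+.\tag{2}$$
*In the ER model $x\in\mathbb Z$ and $G^j_{N+1}(x)=-b_j(-x)^+$. In the LS model (2) applies for $x\ge1$, with $G^j_n(0)=0$ and $G^j_{N+1}=0$. Set*
$$U(I)=\inf_\nu\sum_{j=1}^mG^j_1(I_j).$$

In (2), product $j$ pays $\nu_{in}$ to be shown to a class $i$ customer and receives $\nu_{jn}$ for each customer of its own. The sum is convex in $\nu$, and evaluating it takes $m$ one-dimensional DPs.

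**Definition 2**

*A separable bound is a sequence $W_n(I)=\sum_jg^j_n(I_j)$ with $W_{N+1}\ge V_{N+1}$ and $W_n\ge TW_{n+1}$.*

Since $T$ is monotone, every separable bound dominates $V$. The inequality $\max_jH_{ij}\le\nu_{in}+\sum_j(H_{ij}-\nu_{in})^+$ shows that $\sum_jG^j_n$ is a separable bound, so $V_1\le U$ in both models. In the ER model with static packaging and zero tolls, the inequality is an equality. This recovers the decomposition of [13].

## 3 The Emergency Replenishment model

### 3.1 Decomposition under dynamic packaging

Let $J$ be the union of the sets $A_i$ with $|A_i|\ge2$, and let $K=\bigcup_{j\in J}E(j)$. Then $A_i\subseteq J$ for $i\in K$. Only products in $J$ compete for offers, and only they need an assumption.

**Assumption 1**

*There are $\alpha\in(0,1]$ and $\kappa>0$ such that, for $j\in J$ and $i\in E(j)$, the function $H_{ij}(x)+\alpha x$ is non-increasing and $H_{ij}(x)-\kappa x^2/2$ is convex on $[0,b_j]$.*

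Thus the optimal acceptance probability is at least $\alpha$ and falls at rate at least $\kappa$ as the cost of a unit rises. By Lemma A1, this covers the exponential and power families of [13] whenever $b_j<p_j$.

Let $D_j(t)$ be binomial with parameters $(t,\lambda_j)$, and let $G^{j,0}$ solve (2) with zero tolls. For $s\in\prod_{j\in J}[0,b_j]$, put $\nu_i(s)=\max_{j\in A_i}H_{ij}(s_j)$ for $i\in K$, and
$$\begin{aligned}L(t,I;s)={}&\sum_{j\notin J}G^{j,0}_{N+1-t}(I_j)+t\sum_{i\in K}\lambda_i\nu_i(s)\\&+\sum_{j\in J}\Big[t\lambda_jp_j+s_j\,\mathbb E(I_j-D_j(t))^+-b_j\,\mathbb E(D_j(t)-I_j)^+\Big].\end{aligned}$$
Each product in $J$ appears as a newsvendor with salvage value $s_j$. The function $L$ is convex in $s$, and we write $\Psi(t,I)=\min_sL(t,I;s)$.

Call $s$ *reduced* if, for each $j$, either $s_j=0$ or $H_{ij}(s_j)=\nu_i(s)$ for some $i\in E(j)$. A reduced minimizer exists: lower each coordinate of any minimizer as far as possible without changing $\nu(s)$.

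Our policy $\pi$ acts as follows in epoch $n$ and state $I$. It sets $t=N-n$, finds a reduced minimizer $s$ of $L(t,I;\cdot)$, and computes $c_j=\Delta_jL(t,I;s)$. For $j\in J$,
$$c_j=s_j+(b_j-s_j)\Pr(D_j(t)\ge I_j).\tag{3}$$
A class $i$ customer is offered the complement and markup that attain $\max_{j\in A_i}H_{ij}(c_j)$.

**Proposition 1**

*Consider the ER model under Assumption 1. Let $d=\max_i|A_i|$, $\underline\lambda=\min_{i\in K}\lambda_i$, $\Lambda=\sum_{i\in J\cup K}\lambda_i$ and $\Gamma=\Lambda/(\kappa\alpha^2\underline\lambda)$. For all $N$ and $I$, the expected profit $V^\pi_1$ of $\pi$ satisfies*
$$V^\pi_1(I)\le V_1(I)\le U(I)\le\Psi(N,I)\le V^\pi_1(I)+\Gamma\big(26d+6\ln(1+\underline\lambda N)\big).$$
*If packaging is static, then $J=\emptyset$, Assumption 1 is vacuous, and the error term is replaced by zero.*

The policy combines two heuristics of [13]. Setting $s=0$ in (3) gives the marginal value of their two-stage heuristic. Replacing $D_j(t)$ by its mean in the newsvendor terms gives the dual of their deterministic approximation.

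That replacement is costly. Let $A_3=\{1,2\}$ be the only nonempty set, with reservation markups uniform on $[0,1]$ and $[0,1/4]$. Take $b_1=3/4$, $b_2=1/8$, $\lambda_2=0$, $I_1=\lambda_1N>0$ and $I_2=I_3=N$. Apart from direct revenue, always offering product 2 earns $\lambda_3N/16$ in the deterministic model. The choice $s=(1/2,0)$ bounds the true profit by $\lambda_3N/16-\frac14\mathbb E(D_1(N)-I_1)^+$, which is smaller by order $\sqrt N$.

### 3.2 Limits of separable bounds

**Proposition 2**

*a) For every $k\ge1$ and every multiple $N$ of $16k$, there is an ER instance satisfying Assumption 1, with $m=3k$, $d=2$ and $\Gamma=128k$, in which every separable bound obeys*
$$W_1(I)-V_1(I)\ge k\Big(\tfrac1{300}\ln(1+\underline\lambda N)-3\Big).$$

*b) If $\kappa=0$ is allowed, there are three-product instances in which every separable bound obeys $W_1(I)-V_1(I)=\Omega(\sqrt N)$.*

Thus the logarithmic term in Proposition 1 has the right order in both the horizon and the number of products, and curvature cannot be dispensed with.

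## 4 The Lost Sales model

With lost sales, a stock-out of product $i$ also ends cross-selling to class $i$. This links the products even under static packaging.

**Assumption 2**

*For each $j\in A_i$, the reservation markup is supported on an interval $[0,\bar z_{ij}]$ with $0<\bar z_{ij}\le p_j$. Apart from a possible atom at zero, it has a positive Lipschitz density on this closed interval.*

In particular, nobody pays more for a package than the sum of the list prices. The uniform distributions in the two-product LS examples of [13] qualify.

**Proposition 3**

*a) In the LS model under Assumption 2, with arbitrary sets $A_i$, there is a constant $C$ such that for all $N\ge2$ and $I\ge0$,*
$$0\le U(I)-V_1(I)\le C\,N^{1/4}(\ln N)^{3/4}.$$
*The constant depends on the remaining model data but not on $N$ or $I$.*

*b) There is a two-product model with static packaging that satisfies Assumption 2 and has the following property. For $N$ a large multiple of 16 and $I=(N/4,5N/16)$, every separable bound obeys $W_1(I)-V_1(I)=\Omega(N^{1/4})$.*

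The exponent has a simple source. A product stocked at its mean demand may run out about $\sqrt N$ epochs early. The firm then cannot correct the stock of its complement, whose direct demand over those epochs fluctuates by order $N^{1/4}$. A separable bound does not register this loss.

## 5 Summary

Under our regularity assumptions, single-product DPs remain accurate when packaging is dynamic or sales are lost. The worst-case error has order $\log N$ with emergency replenishment, and $N^{1/4}$ up to a logarithmic factor with lost sales. For the LS model we have not removed that factor. We also do not claim that the LS policy built in the proof can be computed efficiently.

## Appendix

Two lemmas serve both models.

**Lemma A1**

*a) Suppose that $H_{ij}(b_j)>0$, and that $\bar F_{ij}$ is continuous on $(0,\infty)$ with a locally Lipschitz density wherever $\bar F_{ij}>0$. Then the pair $(i,j)$ satisfies Assumption 1 for some $\alpha,\kappa>0$.*

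*b) Under Assumption 2, $H_{ij}$ is strongly convex and $\sqrt{H_{ij}}$ is bi-Lipschitz on $[0,\bar z_{ij}]$.*

**Proof of Lemma A1**

Drop the indices and let $f$ be the density. If $z$ is optimal for cost $x$, then $-\bar F(z)$ is a subgradient of $H$ at $x$.

a) For $x\in[0,b]$ we have $z\bar F(z)\ge H(b)>0$. Hence the optimal markups lie in a compact subinterval of $(0,\infty)$ on which $\bar F\ge\alpha>0$. The first-order condition $f(z)(z-x)=\bar F(z)$ bounds $f$ away from zero at these markups. So $x=z-\bar F(z)/f(z)$ is a Lipschitz function of them. Since $f$ is Lipschitz on the interval, also $|\bar F(z)-\bar F(z')|\ge c|z-z'|$ for any two of them, with $c>0$. Therefore $|\bar F(z)-\bar F(z')|\ge\kappa|x-x'|$, which gives strong convexity.

b) For $0\le x<\bar z$ the optimal markup is interior, and the same first-order argument gives strong convexity. Moreover $H(x)=\bar F(z)^2/f(z)$, so $(\sqrt H)'(x)=-\sqrt{f(z)}/2$ almost everywhere. ∎

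**Lemma A2**

*Let $s$ minimize $\Phi(s)=\sum_ih_i\nu_i(s)+u\cdot s$ over a box on whose sides the $H_{ij}$ are $\kappa$-strongly convex, where $h_i>0$. There are probability vectors $q_i$, supported on $\{j\in A_i:H_{ij}(s_j)=\nu_i(s)\}$, such that $s_j$ minimizes $\sum_ih_iq_{ij}H_{ij}(x)+u_jx$ on its side of the box. For every $s'$ in the box,*
$$\Phi(s')-\Phi(s)\ge\sum_{i,j}h_iq_{ij}\Big[\nu_i(s')-H_{ij}(s'_j)+\frac\kappa2(s'_j-s_j)^2\Big].\tag{4}$$

**Proof of Lemma A2**

We have $\Phi=\max_q\Phi_q$, where $\Phi_q(s)=\sum_{i,j}h_iq_{ij}H_{ij}(s_j)+u\cdot s$. The minimax theorem gives a saddle point $(s,q)$, which proves the first claims. For (4), write $\Phi(s')-\Phi(s)=[\Phi(s')-\Phi_q(s')]+[\Phi_q(s')-\Phi_q(s)]$ and apply strong convexity in each coordinate. ∎

### Proof of Proposition 1

The static case and the inequality $V_1\le U$ were shown in Section 2. Assume $J\ne\emptyset$, so that $d\ge2$. The slopes of $H_{ij}$ lie in $[-1,0]$, so $b_j\le1/\kappa$ for $j\in J$.

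*Step 1: $U\le\Psi$.* Fix $s$ and use the constant tolls $\nu_i(s)$ on $K$ and zero elsewhere. With $t$ epochs left, $G^j=G^{j,0}+t\lambda_j\nu_j$ for $j\notin J$.

For $j\in J$, add $t\lambda_j\nu_j$ to the newsvendor term of $L$. The increments (3) of this function are at least $s_j$, so the last sum in (2) vanishes. It therefore solves (2), with a terminal value at least $G^j_{N+1}$. Recursion (2) is a Bellman recursion and hence monotone, so this function dominates $G^j$. Summing over $j$ gives $U(I)\le L(N,I;s)$.

*Step 2: one epoch of $\pi$.* Fix $t$, $I$ and the reduced minimizer $s$, and let $I'$ be the next state. The policy is greedy for the separable function $L(t,\cdot;s)$. By (1),
$$\mathbb E[\text{revenue}+L(t,I';s)]=L(t+1,I;s)-R_t\ge\Psi(t+1,I)-R_t,\tag{5}$$
where $R_t=\sum_{i\in K}\lambda_i[\nu_i(s)-\max_{j\in A_i}H_{ij}(c_j)]$.

Put $u_j=\mathbb E(I_j-D_j(t))^+$ and $\beta_j=\Pr(D_j(t)\ge I_j)$. For $t\ge1$, take $\Phi$ and $q$ from Lemma A2 with $h_i=t\lambda_i$.

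*Step 3: the cost of changing $s$.* Let $s'$ be a reduced minimizer at $(t,I')$ and let $\delta=\|s'-s\|_\infty$. If $s_j>s'_j$, choose $i$ with $H_{ij}(s_j)=\nu_i(s)$. Then
$$\nu_i(s')\ge H_{ij}(s'_j)\ge\nu_i(s)+\alpha(s_j-s'_j).$$
By symmetry, $\|\nu(s')-\nu(s)\|_\infty\ge\alpha\delta$.

If $q_{ij}>0$, the number $g=\nu_i(s')-H_{ij}(s'_j)$ lies in $[0,2/\kappa]$, and
$$(\nu_i(s')-\nu_i(s))^2\le2g^2+2(s'_j-s_j)^2\le\frac4\kappa\Big[g+\frac\kappa2(s'_j-s_j)^2\Big].$$
Hence (4) gives $\Phi(s')-\Phi(s)\ge\kappa\alpha^2\underline\lambda t\,\delta^2/4$. This also holds trivially for $t=0$.

Passing from $I$ to $I'$ changes $u$ by at most 2 in the $\ell_1$ norm. Since $\delta\le1/\kappa$,
$$L(t,I';s)-\Psi(t,I')\le2\delta-\frac{\kappa\alpha^2\underline\lambda t}4\delta^2\le\min\Big\{\frac2\kappa,\frac4{\kappa\alpha^2\underline\lambda t}\Big\}\le\frac6{\kappa\alpha^2(1+\underline\lambda t)}.$$
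The left side is zero unless a customer from $J\cup K$ arrives, which has probability $\Lambda$. Its expectations over $t=0,\dots,N-1$ therefore sum to at most $2\Gamma+6\Gamma\ln(1+\underline\lambda N)$.

*Step 4: the terms $R_t$.* We have $R_0\le\Lambda/\kappa\le\Gamma$. Let $t\ge1$. The bracket for class $i$ in $R_t$ is at most $(b_j-s_j)\beta_j$ for every $j$ with $q_{ij}>0$. The indices with $q_{ij}\ge1/(2d)$ carry at least half the mass of $q_i$, so
$$R_t\le2\sum_{i,j:\,q_{ij}\ge1/(2d)}\lambda_iq_{ij}(b_j-s_j)\beta_j.$$
If $s_j<b_j$, comparing $s_j$ with $b_j$ in Lemma A2 gives $\alpha t\sum_i\lambda_iq_{ij}\le u_j$. With $\theta=\alpha\underline\lambda/(2d)$, it follows that
$$R_t\le\frac2{\kappa\alpha}\sum_{j\in J}\frac{u_j\beta_j}t\mathbf 1\{u_j\ge\theta t\}.\tag{6}$$

Let $D,D'$ be independent copies of $D_j(t)$, and let $v=\lambda_jt$. For $k\ge1$, Jensen's inequality and independence give
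$$u_j^k\beta_j\le\mathbb E\big[((I_j-D)^+)^k\mathbf 1\{D'\ge I_j\}\big]\le\mathbb E((D'-D)^+)^k.$$
The symmetric variable $D'-D$ has variance at most $2v$ and fourth moment at most $2v+12v^2$. Thus $u_j\beta_j\le\min\{v,\sqrt{v/2}\}$ and $u_j^4\beta_j\le v+6v^2$. In every state, the $j$th term of the sum in (6) is then at most
$$\lambda_j\min\{1,(\theta t)^{-3}\}+\min\Big\{\sqrt{\frac{\lambda_j}{2t}},\ \frac{6\lambda_j^2}{\theta^3t^2}\Big\}.$$
This expression is non-increasing in $t$. Its integral over $(0,\infty)$ is at most $6\lambda_j/\theta$, as one sees by splitting the two terms at $1/\theta$ and $4\lambda_j/\theta^2$. Hence $\sum_{t\ge1}R_t\le24d\,\Gamma$.

Finally, sum (5) along the trajectory of $\pi$ and use $\Psi(0,\cdot)=V_{N+1}$. The total loss is at most $\Gamma(24d+3+6\ln(1+\underline\lambda N))$, and $3\le2d$. ∎

### Proof of Proposition 2

A *surrogate* consists of random states $I^1=I,I^2,\dots,I^{N+1}$ and, for each $n\le N$, a feasible decision jointly distributed with $I^n$. We require that one transition from $I^n$ produce the same one-dimensional marginals as $I^{n+1}$. Its profit is the sum of its expected revenues and $\mathbb EV_{N+1}(I^{N+1})$.

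The expectation of a separable function depends only on marginals. Averaging $W_n\ge TW_{n+1}$ and summing over $n$ therefore shows that *every separable bound is at least the profit of every surrogate*.

a) Let $\lambda=1/(2k)$ and take $k$ copies of the following instance. Product 3 has arrival probability $\lambda$, stock $N$ and $A_3=\{1,2\}$. Products 1 and 2 have no direct demand, stock $\lambda N/8$ each, and $b_j=3/4$. List prices are 1 and reservation markups are uniform on $[0,1]$. Then $H(x)=(1-x)^2/4$ on $[0,1]$, so we may take $\kappa=1/2$ and $\alpha=1/8$.

An offer with acceptance probability $a$ earns the expected markup
$$a(1-a)=\tfrac1{16}+\tfrac a2-(a-\tfrac14)^2.\tag{7}$$
Fix a copy. Let $a_n$ be the acceptance probability chosen for epoch $n$ (zero for no offer), let $\delta_n=a_n-1/4$, and let $X_j$ be the total sales of $j$. Omitting the direct revenue, the copy earns
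$$\frac{3\lambda N}{16}-\lambda\sum_n\mathbb E\delta_n^2-\sum_{j=1}^2\mathbb E\Big[\tfrac12(I_j-X_j)^++\tfrac14(X_j-I_j)^+\Big].\tag{8}$$
For comparison, a fixed complement earns at most $\lambda NH(3/4)+\frac34I_j=7\lambda N/64$.

*A surrogate.* Consider the chain $S_{n+1}=S_n+\lambda/8-\eta_n\mathbf 1\{S_n>0\}$ on $(\lambda/8)\mathbb Z$, with independent Bernoulli$(\lambda/4)$ variables $\eta_n$. Its steps are bounded, and its drift is $-\lambda/8$ above zero and $\lambda/8$ otherwise. It therefore has a stationary law with exponential tails, from which we start it. Stationarity of the first two moments gives $\Pr(S_n>0)=1/2$ and
$$\tfrac\lambda4\mathbb E|S_n|=\mathbb E(S_{n+1}-S_n)^2\le\tfrac\lambda4.$$

Give each of products 1 and 2 such a chain, with a sale whenever $\eta_n\mathbf 1\{S_n>0\}=1$. Separately in each epoch, couple the two pairs (stock, $S_n$) so that exactly one chain is positive, and offer that product at markup $3/4$. This defines a surrogate with $\delta_n=0$ and $X_j-I_j=S_1-S_{N+1}$. By (8), it earns at least $3\lambda N/16-2$ per copy.

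*True policies.* Let $\xi_n$ be the indicator of a package sale in this copy in epoch $n$, minus $\lambda a_n$. Put $Y=X_1+X_2-\lambda N/4=\sum_n(\lambda\delta_n+\xi_n)$. The loss in (8) is at least $\lambda\sum_n\mathbb E\delta_n^2+\mathbb E|Y|/4$.

We bound it with a martingale multiplier, in the spirit of [5]. Let $\tau_n=1+\lambda(N-n+1)$, $\varepsilon=1/16$, $\mu_0=0$ and
$$\mu_n=\mu_{n-1}+\varepsilon\chi_n\xi_n/\tau_n,\qquad\chi_n=\mathbf 1\Big\{\max_{l<n}|\mu_l|\le\tfrac18\Big\}.$$
Then $|\mu_N|\le1/4$ and $\mathbb E\mu_{n-1}^2\le\varepsilon^2\sum_{l<n}\lambda/\tau_l^2\le\varepsilon^2/\tau_n$. Doob's inequality gives $\mathbb E\chi_n\ge3/4$. The conditional variance of $\xi_n$ is at least $\lambda a_n/2=\lambda(1/8+\delta_n/2)$. Since $|Y|/4\ge\mu_NY$, the loss is at least
$$\lambda\sum_n\mathbb E\Big[\delta_n^2+\delta_n\Big(\mu_{n-1}+\frac{\varepsilon\chi_n}{2\tau_n}\Big)+\frac{\varepsilon\chi_n}{8\tau_n}\Big]\ge\Big(\frac{3\varepsilon}{32}-\frac{5\varepsilon^2}8\Big)\sum_n\frac\lambda{\tau_n}\ge\frac7{2048}\big(\ln(1+\lambda N)-1\big).$$
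The first inequality completes the square in $\delta_n$. Adding over the $k$ copies proves a).

b) Take $k=1$, and let the reservation markup be $3/4$ with probability $1/4$ and zero otherwise. Then $H(x)=(3/4-x)/4$ on $[0,3/4]$. The same surrogate earns at least $3N/32-2$. A true policy earns at most $\frac34\mathbb E\min\{B,N/8\}$, where $B$ is binomial $(N,1/8)$. This equals $3N/32-\Omega(\sqrt N)$. ∎

### Proof of Proposition 3

Constants in this proof do not depend on $N$ or $I$. Let $P=\max_jp_j$ and
$$w_{ij}(\nu)=\min\{x\ge0:H_{ij}(x)\le\nu\},\qquad\phi_i(h,y)=\min_{0\le\nu\le P}\Big\{h\nu+\sum_{j\in A_i}y_jw_{ij}(\nu)\Big\}.$$
The function $w_{ij}$ is convex, is at most $p_j$, and vanishes at $P$. By Lemma A1 it is Lipschitz in $\sqrt\nu$.

**Lemma A3**

*Let $A_i\ne\emptyset$, $h>0$ and $y\ge0$. Let $\nu$ attain $\phi_i(h,y)$ and put $w_j=w_{ij}(\nu)$. Call $j$ active if $H_{ij}(w_j)=\nu$.*

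*a) For all real $h',y'$, we have $\phi_i(h',y')\ge h'\nu+y'\cdot w-C(|h'-h|+\|y'-y\|_1)^2/h$.*

*b) If $y_j\le r$ for all active $j$, then $\nu\le Cr^2/h^2$.*

**Proof of Lemma A3**

a) Let $\Theta(\nu)$ be the objective in $\phi_i(h,y)$, and let $\Phi(s)=h\nu_i(s)+y\cdot s$ on $\prod_j[0,\bar z_{ij}]$. For every $s$,
$$\Phi(s)\ge\Theta(\nu_i(s))\ge\Theta(\nu)\ge\Phi(w).$$
So $w$ minimizes $\Phi$ and $\nu_i(w)=\nu$. Given $\nu'$, put $w'_j=w_{ij}(\nu')$. By (4),
$$\Theta(\nu')-\Theta(\nu)\ge h\sum_jq_{ij}\Big[\nu'-H_{ij}(w'_j)+\frac\kappa2(w'_j-w_j)^2\Big]\ge ch(\sqrt{\nu'}-\sqrt\nu)^2.$$
The last step uses $\big(\sqrt{\nu'}-\sqrt{H_{ij}(w'_j)}\big)^2\le\nu'-H_{ij}(w'_j)$ and the Lipschitz property of $\sqrt{H_{ij}}$. Both $|\nu'-\nu|$ and $\|w'-w\|_\infty$ are $O(|\sqrt{\nu'}-\sqrt\nu|)$. Completing the square proves a).

b) Suppose $\nu>0$. For inactive $j$, $w_{ij}$ vanishes near $\nu$. Lowering $\sqrt\nu$ cannot decrease $\Theta$, so $2h\sqrt\nu\le C\sum_{j\text{ active}}y_j$. ∎

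**Part a).** At most one unit of each product is used per epoch, so we may assume $I_j\le N$. Let $D_j(n)$ count the class $j$ arrivals through epoch $n$, and set
$$\ell=2\sqrt{N\ln N},\qquad n_j=\min\{N,\lceil(I_j+\ell)/\lambda_j\rceil\},\qquad\bar Z_j=\big(I_j-(\lambda_jN-\ell)^+\big)^+,$$
with $n_j=N$ if $\lambda_j=0$. Let $\Omega_0$ be the event that $|D_j(n)-\lambda_jn|\le\ell$ for all $j,n$. By Hoeffding's inequality it fails with probability $O(N^{-2})$. All payoffs below are $O(N)$, so such failures cost $O(1)$. If $n_j<N$, then $\bar Z_j=0$, and $D_j(n_j)\ge I_j$ on $\Omega_0$.

A *plan* is a family of real random variables $Z_{ij}\ge0$, $j\in A_i$, with three properties:

- $Z_{ij}$ is a function of the arrivals through epoch $n_i$;
- changing one arrival changes $Z_{ij}$ by at most 2;
- $\sum_iZ_{ij}\le\bar Z_j$.

Plans form a compact convex set. For a plan, put
$$M_j=\min\Big\{D_j(n_j),\ I_j-\sum_iZ_{ij}\Big\},\qquad\mathcal L(Z,\nu)=\sum_j\mathbb E\Big[(p_j+\nu_j)M_j+\sum_{i\in E(j)}w_{ij}(\nu_i)Z_{ij}\Big].$$
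The variable $M_j$ has bounded differences and depends only on the arrivals through epoch $n_j$.

*Step 1: for each $\nu\in[0,P]^m$, $U(I)\le\max_Z\mathcal L(Z,\nu)+O(1)$.* Use the toll $\nu_i$ through epoch $n_i$ and $P$ afterwards. Fix $j$ and write $\bar p=p_j+\nu_j$.

In the DP (2), an offer accepted with probability $a$ gains $az-\nu_{in}\le a\,w_{ij}(\nu_{in})$ in expectation. The right side is zero after $n_i$. On $\Omega_0$ there are no direct sales after $n_j$. If $X_i$ counts the sales to class $i$ through epoch $n_i$ under an optimal policy for (2), then
$$G^j_1(I_j)\le\mathbb E\Big[\sum_iw_{ij}(\nu_i)X_i+\bar p\min\Big\{D_j(N),\ I_j-\sum_iX_i\Big\}\Big]+O(1).\tag{9}$$

Now let $X_i\ge0$ be chosen freely at the end of epoch $n_i$, with ties between deadlines ordered arbitrarily. This can only increase the maximum of the right side. The state is the net stock $x$, equal to $I_j$ minus past demand and past choices. Up to a constant, the terminal value is $-\bar p(-x)^+$.

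Since $w_{ij}\le\bar p$, backward induction shows that the value functions are concave with slope $\bar p$ on $x\le0$. It is therefore optimal to choose $X_i=(x-x_i^*)^+$ for fixed levels $x_i^*\in[0,\infty]$. Under this rule, one extra class $j$ arrival lowers every later net stock by an amount in $[0,1]$. Hence it changes each cumulative sum of the $X_i$ by at most 1.

Truncate these cumulative sums at $\bar Z_j$ and call their increments $Z_{ij}$. Done for every $j$, this yields a plan. On $\Omega_0$ we have $D_j(N)\ge I_j-\bar Z_j$, so each unit removed by truncation gains $\bar p$ in (9) and loses at most $\bar p$. After truncation, the minimum in (9) equals $M_j$ on $\Omega_0$. Summing over $j$ proves the claim.

*Step 2: choosing a plan.* The function $\mathcal L$ is continuous, concave in $Z$ and convex in $\nu$. By the minimax theorem, some plan satisfies
$$U(I)\le\sum_jp_j\mathbb EM_j+\sum_{i:A_i\ne\emptyset}\phi_i(\mathbb EM_i,\mathbb EZ_i)+O(1),\tag{10}$$
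where $Z_i=(Z_{ij})_{j\in A_i}$. Fix this plan.

*Step 3: following the plan while ignoring stock.* Fix $i$ with $A_i\ne\emptyset$. Let $\hat M_n$ and $\hat Z_n$ be the conditional expectations of $M_i$ and $Z_i$ after epoch $n$. Let $X(n)$ be the vector of package sales to class $i$ so far, and put
$$h_n=\hat M_n-D_i(n),\qquad y_n=\hat Z_n-X(n).$$

The martingales $\hat M,\hat Z$ have bounded increments and are constant from $n_i$ on. Azuma's inequality gives an event $\Omega_1\subseteq\Omega_0$, of probability $1-O(N^{-2})$, with the following property. For all $i$ and $n$, every coordinate stays from then on within $O(\sqrt{(n_i-n)^+\ln N})$ of its value at $n$.

On $\Omega_1$ we have $M_i\ge\lambda_in_i-\ell-1$, and hence $h_n\ge\lambda_i(n_i-n)-O(\ell)$. So there is a constant $C_1$ for which $r(h)=C_1\sqrt{(h+\ell)\ln N}$ satisfies:

> (∗) On $\Omega_1$, if $h_n\ge0$, no coordinate of $(\hat M,\hat Z)$ later differs from its value at $n$ by more than $r(h_n)-1$.

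Let $h^*>0$ solve $h=r(h)$. Then $h^*$ has order $\sqrt{\ell\ln N}$, that is, $N^{1/4}(\ln N)^{3/4}$. Let $\sigma$ be the first $n\ge0$ with $h_n<h^*$ or $y_n\not\ge0$. Since $h_N\le0$, we have $\sigma\le N$.

For $n<\sigma$, take $\nu$ and $w$ from Lemma A3 at $(h_n,y_n)$. If some active $j$ has $y_{nj}\ge r(h_n)$, offer it in epoch $n+1$ at a markup attaining $H_{ij}(w_j)$. Otherwise, and for $n\ge\sigma$, make no offer.

For $n<\sigma$, the conditional expectation of the markup revenue plus the change in $\nu h+w\cdot y$ is zero with an offer and $-\lambda_i\nu$ without one. Both parts of Lemma A3 then give, conditionally on the past,
$$\mathbb E[\text{markup revenue}+\phi_i(h_{n+1},y_{n+1})]\ge\phi_i(h_n,y_n)-g(h_n),\tag{11}$$
where $g(h)=C_2(h+\ell)\ln N/h^2$.

Let $\psi$ be the concave function with $\psi(h^*)=0$ and $\psi'(h)=g(\max\{h,h^*\})$. The process $h_n$ has drift $-\lambda_i$, so before $\sigma$ the drift of $\psi(h_n)$ is at most $-\lambda_ig(h_n)$. If $\sigma>0$, then $h_0\le N$ and $h_\sigma\ge h^*-O(1)$. Also $g(h^*)=O(1)$. Therefore
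$$\lambda_i\mathbb E\sum_{n<\sigma}g(h_n)\le\psi(h_0)-\mathbb E\psi(h_\sigma)=O\Big(\ln^2N+\frac{\ell\ln N}{h^*}\Big)=O(h^*).\tag{12}$$

On $\Omega_1$, applying (∗) just before the most recent sale of each $j$ shows that $y_n\ge0$ for all $n$. Thus $X(N)\le Z_i$ and $\phi_i(h_\sigma,y_\sigma)\le Ph_\sigma<Ph^*$. Off $\Omega_1$, we have $\phi_i(h_\sigma,y_\sigma)\le PN$. By (11) and (12), the expected markup revenue from class $i$ is at least $\phi_i(\mathbb EM_i,\mathbb EZ_i)-O(h^*)$.

An offer in epoch $n+1$ requires $h_n\ge r(h_n)$. On $\Omega_1$, (∗) then gives $D_i(n)+1\le M_i$. So offers go only to the first $\lfloor M_i\rfloor$ customers of class $i$.

*Step 4: respecting stock.* The firm simulates the policies of Step 3. It makes a prescribed offer when both products are in stock, and otherwise samples the response itself.

On $\Omega_1$, packages use at most $\sum_iZ_{ij}$ units of $j$ as a complement. Hence the first $\lfloor M_j\rfloor$ customers of each class $j$ are served, and a simulated sale can fail only because the complement is out of stock. If $k\ge1$ simulated sales of $j$ fail, then $j$ sells out, so its direct sales are at least $I_j-\sum_iZ_{ij}+k\ge M_j+k$. Each lost markup is at most $p_j$.

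On $\Omega_1$, the actual revenue is therefore at least $\sum_jp_j(M_j-1)$ plus the simulated markup revenue. With (10), this gives $V_1(I)\ge U(I)-O(h^*)$ and proves a).

**Part b).** Take $\lambda_1=\lambda_2=1/4$, $p_1=p_2=1$, $A_1=\{2\}$, $A_2=\emptyset$, and reservation markups uniform on $[0,1]$. Let $\gamma_n$ be the probability that product 1 is in stock at the start of epoch $n$. It does not depend on the policy, and by the central limit theorem it is bounded away from zero. Put $Q_n=\sum_{l=n}^N\gamma_l/4$, so that $Q_1=N/4-O(\sqrt N)$.

Let $X$ be the number of packages sold. The direct sales of product 2 are $\min\{D_2(N),I_2-X\}$. By (7), the expected revenue is
$$B-\mathbb E\sum(a_n-\tfrac14)^2-\tfrac12\mathbb E|I_2-X-D_2(N)|,\qquad B=\tfrac{17}{16}Q_1+\tfrac12I_2+\tfrac N8,\tag{13}$$
where the sum runs over the epochs in which a class 1 customer is served.

*True policies.* With probability bounded away from zero, product 1 is sold out by epoch $N-\lceil\sqrt N\rceil$. On this event $X$ is already determined. The remaining class 2 demand is an independent binomial variable, whose expected distance from any constant is $\Omega(N^{1/4})$. Hence $V_1(I)\le B-\Omega(N^{1/4})$.

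*A surrogate.* In each epoch, couple the two stocks independently and let the offer depend only on the history of product 2. That product then meets a served class 1 customer with probability $\gamma_n/4$, independently of its past, and (13) still applies.

We use the martingale price adjustment of Jasin [10]. With $x_n$ the stock of product 2 at the start of epoch $n$, let
$$a_n=\frac{x_n-(N-n+1)/4}{Q_n}.$$
Let $\sigma$ be the first $n$ with $a_n\notin[0,1]$, capped at $N$. Before $\sigma$ we have $x_n>0$ and use acceptance probability $a_n$. From $\sigma$ on we make no offers.

The process $a_{n\wedge\sigma}$ is a martingale with increments $O(1/(N-n))$, and $a_1=1/4+O(N^{-1/2})$. Thus both $\mathbb E(a_{n\wedge\sigma}-1/4)^2$ and $\Pr(\sigma\le n)$ are $O(1/(N-n+1))$. It follows that $\mathbb E(N+1-\sigma)=O(\ln N)$.

For large $N$ we have $\sigma\ge2$, and $a_{\sigma-1}\le1$ gives $x_\sigma=O(N+1-\sigma)$. No class 2 demand is lost before $\sigma$, so $|I_2-X-D_2(N)|=O(N+1-\sigma)$. Both losses in (13) are therefore $O(\ln N)$. Every separable bound is then at least $B-O(\ln N)$, which proves b). ∎
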